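# Limits of Efficient Gradient Approximation for Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bilevel problem has $k$ nearly degenerate constraints, the gradient approximation method of Xu and Zhu takes the shortest vector in the convex hull of $2^k$ representative gradients. This paper determines how well that step can be carried out in polynomial time. The midpoint of two of the gradients is the center of a ball, of explicit radius $r$, that contains all the others, so it solves the step with error $r$. Let $\kappa$ be the condition number of the $k$ constraints. We give a convex program in $k$ variables that reduces the error to $\frac{\kappa-1}{\kappa+1}r$. We prove that error $\frac{\kappa-1}{\kappa+\Gamma}r$ is NP-hard for every rational $\kappa>1$, where $\Gamma$ is a universal constant. The two bounds have the same order both as $\kappa\to1$ and in their distance from $r$ as $\kappa\to\infty$. The hard problems have a linear upper level and a Euclidean projection as the lower level. In them, the convex hull is exactly the Clarke subdifferential, and local minimality is easy to test.

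## 1 Introduction

We study the constrained bilevel optimization problem

$$
\begin{aligned}
&\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=f(x,y^*(x))\\
&\ \text{s.t. }\ y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\{g(x,y):p(x,y)\le0;\ q(x,y)=0\}.
\end{aligned}\tag{1}
$$

Even with smooth data, $\Phi$ can have kinks where the lower-level active set changes. Gradient-based methods treat the kinks in three ways. They differentiate the KKT system at one active set (Amos and Kolter 2017), they randomize (Burke, Lewis, and Overton 2005; Khanduri et al. 2023; Kornowski et al. 2024), or they account for all nearby active sets at once.

Xu and Zhu (2023) take the third approach. They identify the set $I$ of constraints whose status changes near the current iterate and form one *representative gradient* for each subset of $I$. The shortest vector in the convex hull of these gradients supplies both the search direction and the stopping test. One lower-level solve suffices to form the gradients, but there are $2^{|I|}$ of them. Since they all come from submatrices of one KKT matrix, one may hope to avoid the enumeration. We ask to what extent this is possible.

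**Contributions.** We measure the error in units of the radius $r$ of an enclosing ball, as a function of the condition number $\kappa$ of the constraints in $I$.

(i) We show that the midpoint of two representative gradients has error at most $r$.

(ii) We give a convex relaxation and a rounding step whose error is at most $\frac{\kappa-1}{\kappa+1}r$, whatever the dimensions and the number of constraints.

(iii) Our main result is a matching lower bound. For every rational $\kappa>1$, it is NP-hard to distinguish a Clarke stationary point from a point at which every Clarke subgradient has norm above $\frac{\kappa-1}{\kappa+\Gamma}r$.

(iv) Hence, unless P = NP, the best polynomial-time error is $\Theta(\kappa-1)\,r$ as $\kappa\to1$ and $(1-\Theta(1/\kappa))\,r$ as $\kappa\to\infty$. Without a bound on $\kappa$, no polynomial-time algorithm improves the two-gradient guarantee by any constant factor.

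**Related Works.** The closest result is that of Tian and So (2025), who prove that testing approximate Clarke stationarity of a piecewise affine function is NP-hard. Ye (2026) proves W[1]-hardness in the dimension. Both papers derive the hardness from that of testing local minimality, and the difficulty is to find out which pieces occur. In our problems every piece occurs, local minimality is easy to test, and the gap is matched by an algorithm.

Linear independence conditions usually make first-order tests easy. This is the role of MPEC-LICQ for complementarity constraints (Scheel and Scholtes 2000), and of the linear independence kink qualification for abs-normal functions (Griewank and Walther 2016). Walther and Griewank (2019) show that testing subdifferential regularity remains co-NP-complete under the latter condition. Our hard problems satisfy MPEC-LICQ.

Li, Liu, and You (2026) prove APX-hardness of computing the Lipschitz constant of a parametric quadratic program. Rohn and Kreinovich (1995) prove NP-hardness of computing exact bounds on the solutions of an interval linear system. Wei et al. (2024) study the convex hull of the inverses of the principal submatrices of a positive definite matrix. To our knowledge, neither of our two bounds appears in this literature.

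Our rounding step uses the determinantal formula for weighted least squares, which goes back to Jacobi (see Ben-Tal and Teboulle 1990). The constraint in our relaxation resembles the inequality that defines $P_*$-matrices (Kojima et al. 1991). Our reduction starts from the gap version of 3-coloring (Petrank 1994).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\alpha\|_M^2=\alpha^\top M\alpha$, and $\mathrm{Id}$ for the identity matrix. The closed ball is $\mathcal B(x,\epsilon)$, and the distance from $x$ to a set $X$ is $d(x,X)$. A subscript $S$ selects the entries or rows indexed by $S$. The Clarke subdifferential is $\bar\partial\Phi(x)$, and $\bar\partial_\epsilon\Phi(x)$ is the convex hull of the Clarke subdifferentials over $\mathcal B(x,\epsilon)$.

## 2 Problem Statement

We keep the setting of Xu and Zhu (2023).

**Assumption 1.** The functions $f,g,p,q$ are of class $C^2$. In the variable $y$, the function $g$ is strongly convex, $p$ is convex and $q$ is affine. For every $x$, the lower-level problem is feasible and the linear independence constraint qualification (LICQ) holds at $y^*(x)$.

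Fix $x^0$ and $\epsilon>0$. Let $I_+$ be the set of inequality constraints whose multiplier is positive throughout $\mathcal B(x^0,\epsilon)$. Let $I$ be the set of those whose multiplier is positive on part, but not all, of this ball. We label $I=\{1,\dots,k\}$ and suppose $k\ge1$. All derivatives below are evaluated at $x^0$, $y^*(x^0)$ and the associated multipliers.

**Assumption 2.** The $y$-gradients of $q$ and of $p_j$, $j\in I_+\cup I$, are linearly independent.

Assumption 2 follows from Assumption 1 when $\epsilon$ is small. It is necessary for the inverses in the next definition to exist.

**Definition 1 (Representative gradients; Xu and Zhu 2023).** Let $\mathcal L$ be the lower-level Lagrangian. For $S\subseteq I$, let $\psi^S=(p_{I_+},q,p_S)$ and

$$
K_S=\begin{bmatrix}\nabla_y^2\mathcal L&(\nabla_y\psi^S)^\top\\ \nabla_y\psi^S&0\end{bmatrix},\qquad
N_S=\begin{bmatrix}\nabla^2_{xy}\mathcal L\\ \nabla_x\psi^S\end{bmatrix},\qquad
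v^S=\nabla_xf-N_S^\top K_S^{-1}\begin{bmatrix}\nabla_yf\\0\end{bmatrix}.
$$

The set of representative gradients is $G=\{v^S:S\subseteq I\}$.

Line 9 of Algorithm 1 in that paper solves

$$
\sigma=\min\{\|v\|:v\in\operatorname{conv}G\}.\tag{2}
$$

We say that $v\in\operatorname{conv}G$ solves (2) with *error* $\|v\|-\sigma$. In complexity statements, the sets $I_+,I$ and the derivatives above form the input, and all numbers are rational.

## 3 Geometry of the Representative Gradients

In this section, we put $G$ in a normal form and identify the two parameters that govern problem (2). We then describe the class of problems used in the lower bound. All proofs are in Appendix A.

Let $B=[\nabla_yp_I,\ 0]$, padded to have as many columns as $K_\emptyset$. Define

$$
M=BK_\emptyset^{-1}B^\top,\qquad
h=BK_\emptyset^{-1}\begin{bmatrix}\nabla_yf\\0\end{bmatrix},\qquad
J=N_\emptyset^\top K_\emptyset^{-1}B^\top-(\nabla_xp_I)^\top.\tag{3}
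$$

For $\alpha\in\mathbb R^k$, write $\beta(\alpha)=h-M\alpha$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The matrix $M$ is positive definite. We have $v^S=v^\emptyset+J\alpha^S$, where $\alpha^S$ is the unique vector with $\alpha^S_i=0$ for $i\notin S$ and $\beta_i(\alpha^S)=0$ for $i\in S$.*

*(ii) Let $\alpha^c=\frac12M^{-1}h$ and $r_0=\|\alpha^c\|_M$. Then $\alpha^c=\frac12(\alpha^\emptyset+\alpha^I)$, and*

$$
\alpha^\top\beta(\alpha)=r_0^2-\|\alpha-\alpha^c\|_M^2\quad\text{for all }\alpha.\tag{4}
$$

*In particular, $\|\alpha^S-\alpha^c\|_M=r_0$ for every $S$.*

**Definition 2.** The *radius* of an instance is $r=r_0\|JM^{-1/2}\|$. Its *condition number* is $\sqrt{\lambda_{\max}(M)/\lambda_{\min}(M)}$.

By Proposition 1, $\operatorname{conv}G$ lies in the ball of radius $r$ around $\frac12(v^\emptyset+v^I)$. This midpoint therefore solves (2) with error at most $r$. We call it the *two-gradient estimate*.

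Now let $A\in\mathbb R^{k\times d}$ have full row rank, and let $b,c\in\mathbb R^d$. The associated *projection problem* is

$$
\Phi(x)=c^\top x+b^\top(x-y^*(x)),\qquad
y^*(x)=\arg\min_y\{\tfrac12\|y-x\|^2:Ay\le0\}.\tag{5}
$$

It satisfies Assumptions 1 and 2. Let $P_S$ be the orthogonal projection onto the span of the rows of $A_S$.

**Proposition 2.** *Consider problem (5), any $\epsilon>0$, and any $x^0$ with $\|x^0\|<\epsilon$.*

*(i) The set $I$ contains all $k$ constraints, $v^S=c+P_Sb$, $M=AA^\top$, and $r=\frac12\|P_Ib\|$.*

*(ii) $\operatorname{conv}G=\bar\partial\Phi(0)=\bar\partial_\epsilon\Phi(x^0)$.*

*(iii) The origin is a local minimizer of $\Phi$ if and only if $A(b+c)\ge0$ and $-c$ is a nonnegative combination of the rows of $A$.*

Thus the condition number of a projection problem is that of $A$, and its radius is half the distance between $v^\emptyset$ and $v^I$.

The equality in part (ii) is a feature of (5). It is asserted under Assumption 1 alone in Lemma 4 of Xu and Zhu (2023), but in general some subsets $S$ never occur.

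**Example 1.** Let $y^*(x)$ be the projection of $(x,x)$ onto $\mathbb R_+^2$, and let $f=x+2y_1-2y_2$. Then $\Phi(x)=x$, whereas $G=\{-1,1,3\}$ at $x^0=0$.

For this reason, we state the upper bound for $\operatorname{conv}G$. We prove the lower bound for projection problems, where it applies to $\operatorname{conv}G$ and to the Clarke subdifferential alike.

## 4 The Limit of Gradient Approximation

We first improve on the two-gradient estimate by convex programming (Section 4.1). We then show that little more is possible (Section 4.2) and combine the two bounds (Section 4.3).

### 4.1 Approximation without Enumeration

Suppose that the condition number is at most $\kappa$. Set

$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad
\mu=\frac{(\kappa-1)^2}{4\kappa},\qquad
V(\alpha)=\sum_{i=1}^k\max\{0,-\alpha_i\beta_i(\alpha)\},
$$

and define

$$
\Psi(\alpha)=V(\alpha)-\mu\,\alpha^\top\beta(\alpha),\qquad
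O=\{\alpha:\Psi(\alpha)\le0\}.\tag{6}
$$

Both terms of $\Psi$ vanish at every $\alpha^S$. The first bounds the squared distance from $\alpha$ to the convex hull of the $\alpha^S$. The second makes $\Psi$ convex.

> **Algorithm 1: Relaxation and Rounding**
>
> **Require:** $v^\emptyset$; the data $M,h,J$ in (3); a bound $\kappa$ on the condition number.
>
> 1. Find $\hat\alpha$ attaining $\hat\sigma=\min\{\|v^\emptyset+J\alpha\|:\alpha\in O\}$.
> 2. If $V(\hat\alpha)\ge\|\hat\alpha-\alpha^c\|_M^2$, set $\alpha'=\alpha^c$.
> 3. Otherwise, set $t_i=|\hat\alpha_i|/(|\hat\alpha_i|+|\beta_i(\hat\alpha)|)$, with $0/0=0$. Solve the linear system $t_i\beta_i(\alpha')=(1-t_i)\alpha'_i$, $i\in I$.
> 4. **Output:** $\hat\sigma$ and $\hat v=v^\emptyset+J\alpha'$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the condition number is at most $\kappa$.*

*(i) The function $\Psi$ is convex, the set $O$ is compact, and*

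$$
\operatorname{conv}G\ \subseteq\ v^\emptyset+JO\ \subseteq\ \operatorname{conv}G+\mathcal B(0,\rho r).
$$

*(ii) Algorithm 1 returns $\hat v\in\operatorname{conv}G$ with $\hat\sigma\le\sigma\le\|\hat v\|\le\hat\sigma+\rho r$.*

*(iii) For rational $\kappa$ and $\xi\in(0,1)$, problem (2) can be solved with error $\rho r+\xi$ in time polynomial in the input size and $\log(1/\xi)$.*

### 4.2 The Lower Bound

**Theorem 2.** *There is a universal constant $\Gamma$ with the following property. Fix any rational $\kappa>1$. Given a rational projection problem (5) in which all $k$ singular values of $A$ lie in $[1,\kappa]$, it is NP-hard to distinguish between the following cases:*

*(a) $0\in\bar\partial\Phi(0)$, and in fact $0$ is the average of three representative gradients;*

*(b) $d(0,\bar\partial\Phi(0))>\dfrac{\kappa-1}{\kappa+\Gamma}\,r$.*

The proof reads a subset $S$ as a setting of switches in a resistor network, where closing a switch multiplies a conductance by $\kappa^2$. The network encodes an exact hitting set problem. If there is no nearly exact hitting set, the maximum principle makes a certain output voltage nonpositive for *every* setting. This conclusion has no error term, and it survives when loads are attached to the input and the output. We choose the loads so that an exact hitting set transmits almost all the power when $\kappa$ is large. This produces the rate $1-O(1/\kappa)$. Finally, a threefold symmetry lets us compute the average of three good representative gradients without knowing any of them, and we place the origin at that average.

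**Remark 1.** By Proposition 2, the hardness holds for every $\epsilon>0$ and every iterate with $\|x^0\|<\epsilon$. The iterate need not lie on a kink. At $x^0=0$ it also holds for objectives that are bounded below, since adding $\frac12\|x\|^2$ to $f$ changes neither $G$ nor $\bar\partial\Phi(0)$.

**Remark 2.** The KKT reformulation of (5) has constraint functions $y-x+A^\top\lambda$, $Ay$ and $\lambda$. Their gradients in $(x,y,\lambda)$ are linearly independent, which is MPEC-LICQ. By Proposition 2(iii), one linear system and a sign check decide local minimality. On these problems, the weaker property of Clarke stationarity is the hard one to test.

### 4.3 The Approximation Threshold

Let $\Delta(\kappa)$ be the infimum of all $\Delta$ for which some polynomial-time algorithm solves (2) with error at most $\Delta r$ on every instance of condition number at most $\kappa$.

**Theorem 3.** *If $\mathrm P\ne\mathrm{NP}$, then for every rational $\kappa\ge1$,*

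$$
\frac{\kappa-1}{\kappa+\Gamma}\ \le\ \Delta(\kappa)\ \le\ \frac{\kappa-1}{\kappa+1}.
$$

Hence arbitrarily small error is attainable in polynomial time only when $\kappa=1$, and $\Delta(\kappa)=\Theta(\kappa-1)$ near this value. At the other end,

$$
\frac2{\kappa+1}\le1-\Delta(\kappa)\le\frac{\Gamma+1}{\kappa+\Gamma}.
$$

So the best possible gain over the two-gradient guarantee is a $\Theta(1/\kappa)$ fraction of $r$, and Algorithm 1 attains this order.

## 5 Conclusion

We have determined, up to the constant $\Gamma$, how accurately the shortest vector in the convex hull of the representative gradients can be approximated in polynomial time. Convex programming gives error $\frac{\kappa-1}{\kappa+1}r$. Error $\frac{\kappa-1}{\kappa+\Gamma}r$ is NP-hard, even when the representative gradients describe the Clarke subdifferential exactly. Our value of $\Gamma$ is large, and the exact function $\Delta(\kappa)$ remains open. The lower bound concerns the direction and the stationarity test of the method. It does not rule out descent methods that never compute them.

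# Supplementary Materials

## A Proof and Analysis

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) The Hessian $\nabla_y^2\mathcal L$ is positive definite. Together with Assumption 2, this makes every $K_S$ nonsingular. For $\alpha\ne0$, let $(y,\lambda)=K_\emptyset^{-1}B^\top\alpha$. Then

$$
\nabla_y^2\mathcal L\,y+(\nabla_y\psi^\emptyset)^\top\lambda=(\nabla_yp_I)^\top\alpha,\qquad \nabla_y\psi^\emptyset\,y=0.
$$

Assumption 2 gives $y\neq0$. Multiplying the first equation by $y^\top$ yields $\alpha^\top M\alpha=y^\top\nabla_y^2\mathcal L\,y>0$.

Let $e=(\nabla_yf,0)$. The linear system in Definition 1 reads $K_\emptyset z+B_S^\top\alpha_S=e$ and $B_Sz=0$. Extend $\alpha_S$ by zeros to $\alpha\in\mathbb R^k$. The first equation gives $z=K_\emptyset^{-1}(e-B^\top\alpha)$, and the second becomes $(h-M\alpha)_S=0$. So $\alpha=\alpha^S$, and

$$
v^S=\nabla_xf-N_\emptyset^\top z-(\nabla_xp_I)^\top\alpha^S=v^\emptyset+J\alpha^S.
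$$

(ii) We have $\alpha^\emptyset=0$ and $\alpha^I=M^{-1}h$. Completing the square gives (4). Its left side vanishes at $\alpha^S$, because $\alpha^S$ and $\beta(\alpha^S)$ have disjoint supports. ∎

**Proof of Proposition 2.** For $S\subseteq\{1,\dots,k\}$, define the cone

$$
\mathcal X_S=\{y+A_S^\top\lambda:\ A_Sy=0,\ A_{S^c}y<0,\ \lambda>0\}.
$$

The map $(y,\lambda)\mapsto y+A_S^\top\lambda$ is an isomorphism from $\ker A_S\times\mathbb R^S$ to $\mathbb R^d$, so $\mathcal X_S$ is open. It is nonempty because $A$ has full row rank. By the KKT conditions, the closures of these cones cover $\mathbb R^d$. On $\mathcal X_S$, the positive multipliers are exactly those in $S$, and $x-y^*(x)=P_Sx$. Hence $\nabla\Phi=c+P_Sb$ there.

(i) Every $\mathcal X_S$ meets every neighborhood of $0$, so $I=\{1,\dots,k\}$ and $I_+=\emptyset$. We have $K_\emptyset=\mathrm{Id}$, $N_\emptyset=-\mathrm{Id}$ and $B=A$. Therefore $v^\emptyset=c$, $M=AA^\top$, $h=-Ab$ and $J=-A^\top$. It follows that $J\alpha^S=P_Sb$, $\|JM^{-1/2}\|=1$ and $r_0=\frac12\|P_Ib\|$.

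(ii) The cones $\mathcal X_S$ cover $\mathbb R^d$ up to a null set. A null set may be ignored when forming the Clarke subdifferential from limits of gradients (Clarke 1983, Theorem 2.5.1). Thus $\bar\partial\Phi(x)\subseteq\operatorname{conv}G$ for all $x$, with equality at $x=0$.

(iii) Write $x=y+A^\top\lambda$, where $y=y^*(x)$ and $\lambda$ is the multiplier. Then $\Phi(x)=c^\top y+\lambda^\top A(b+c)$. By positive homogeneity, $0$ is a local minimizer if and only if $\Phi\ge0$. All pairs $(y,0)$ with $Ay\le0$ occur, as do all pairs $(0,\lambda)$ with $\lambda\ge0$. So $\Phi\ge0$ if and only if each of the two terms is always nonnegative. Farkas' lemma gives the stated condition. ∎

### A.2 Proof of Theorem 1

Let $\mathcal P=\operatorname{conv}\{\alpha^S:S\subseteq I\}$. Lemma 1 shows that the rounding step lands in $\mathcal P$, and Lemma 2 bounds the distance that it moves.

**Lemma 1.** *For each $t\in[0,1]^k$, the system $t_i\beta_i(\alpha)=(1-t_i)\alpha_i$, $i\in I$, has a unique solution $\alpha(t)$. Moreover, $\alpha(t)\in\mathcal P$.*

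*Proof.* With $T=\operatorname{diag}(t)$, the system is $(TM+\mathrm{Id}-T)\alpha=Th$. Row $i$ of the augmented matrix is affine in $t_i$ and independent of the other entries of $t$. Hence the determinant and the numerators in Cramer's rule are multi-affine in $t$.

At the indicator vector of $S$, the determinant is the principal minor $m_S>0$ of $M$, with $m_\emptyset=1$, and the solution is $\alpha^S$. Put $\pi_S=\prod_{i\in S}t_i\prod_{i\notin S}(1-t_i)$. By multi-affine interpolation, the determinant at $t$ is $\sum_S\pi_Sm_S>0$, and

$$
\alpha(t)=\frac{\sum_S\pi_Sm_S\,\alpha^S}{\sum_S\pi_Sm_S}\in\mathcal P.\qquad∎
$$

**Lemma 2.** *Let $\alpha\in\mathbb R^k$, $\beta=\beta(\alpha)$, and $t_i=|\alpha_i|/(|\alpha_i|+|\beta_i|)$, with $0/0=0$. Then $\|\alpha-\alpha(t)\|_M^2\le V(\alpha)$.*

*Proof.* Write $\alpha'=\alpha(t)$ and $\beta'=\beta(\alpha')$. Since $M(\alpha-\alpha')=\beta'-\beta$,

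$$
\|\alpha-\alpha'\|_M^2=\sum_i(\alpha_i-\alpha_i')(\beta_i'-\beta_i).
$$

If $\alpha_i=0$, then $t_i=0$ and $\alpha_i'=0$. If $\alpha_i\ne0$ and $\beta_i=0$, then $t_i=1$ and $\beta_i'=0$. In both cases term $i$ vanishes.

In the remaining cases, write $\alpha_i'=z\alpha_i$ and use $|\alpha_i|\beta_i'=|\beta_i|\alpha_i'$.

- If $\alpha_i\beta_i>0$, then $\beta_i'=z\beta_i$, and the term is $-(1-z)^2\alpha_i\beta_i\le0$.
- If $\alpha_i\beta_i<0$, then $\beta_i'=-z\beta_i$, and the term is $(1-z^2)|\alpha_i\beta_i|\le|\alpha_i\beta_i|$.

Summing over $i$ proves the claim. ∎

**Proof of Theorem 1.** (i) and (ii). Let $s=\sqrt{\lambda_{\min}(M)\lambda_{\max}(M)}$, so that the eigenvalues of $M$ lie in $[s/\kappa,s\kappa]$. With $\beta=\beta(\alpha)$,

$$
\Psi(\alpha)=\frac1{4s}\sum_i(s|\alpha_i|+|\beta_i|)^2+\Big[-\frac1{4s}\|s\alpha+\beta\|^2-\mu\,\alpha^\top\beta\Big].
$$

The first sum is convex in $\alpha$. The bracket is a quadratic function whose quadratic part has matrix $\mu M-(s\,\mathrm{Id}-M)^2/(4s)$. This matrix is positive semidefinite, because

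$$
\frac{(s-\lambda)^2}{4s\lambda}\le\frac{(\kappa-1)^2}{4\kappa}=\mu\qquad\text{for }\lambda\in[s/\kappa,s\kappa].
$$

So $\Psi$ is convex. It vanishes at every $\alpha^S$, and hence $\mathcal P\subseteq O$. This gives the first inclusion and $\hat\sigma\le\sigma$.

If $\alpha^\top\beta<0$, then $\Psi(\alpha)\ge V(\alpha)\ge-\alpha^\top\beta$. By (4), for every $\eta\ge0$,

$$
\Psi(\alpha)\le\eta\quad\Longrightarrow\quad\|\alpha-\alpha^c\|_M^2\le r_0^2+\eta.\tag{7}
$$

In particular, $O$ is compact.

Take any $\alpha$ with $\Psi(\alpha)\le\eta$. By (4), this inequality reads

$$
V(\alpha)+\mu\|\alpha-\alpha^c\|_M^2\le\mu r_0^2+\eta.
$$

Apply lines 2 and 3 of Algorithm 1 to $\alpha$. By Lemmas 1 and 2, and since $\alpha^c\in\mathcal P$, the result $\alpha'$ lies in $\mathcal P$ and satisfies

$$
\|\alpha-\alpha'\|_M^2\le\min\{V(\alpha),\|\alpha-\alpha^c\|_M^2\}
\le\frac{\mu r_0^2+\eta}{1+\mu}\le\rho^2r_0^2+\eta.\tag{8}
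$$

Here we used $\mu/(1+\mu)=\rho^2$. For $\eta=0$ we obtain $\|J(\alpha-\alpha')\|\le\rho r$. This proves the second inclusion and the rest of (ii).

(iii) Let $\eta\in(0,1)$. The function $\Psi$ and the squared objective are convex, and their values and subgradients can be computed exactly in polynomial time. By (7), the search can be confined to a ball whose radius is at most exponential in the input size. The Lipschitz constants on this ball obey a bound of the same type. So a ball of radius $\eta\,2^{-\mathrm{poly}}$ around $\hat\alpha$ consists of points with $\Psi\le\eta$ and objective at most $\hat\sigma+\eta$.

The ellipsoid method therefore finds a rational point with these two properties in time polynomial in the input size and $\log(1/\eta)$ (Grötschel, Lovász, and Schrijver 1988). The rounding is done in exact rational arithmetic. By (8), the final error is at most $\rho r+\eta+\sqrt\eta\,\|JM^{-1/2}\|$. This is at most $\rho r+\xi$ for some $\eta$ of polynomial bit length. ∎

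### A.3 Proof of Theorem 2

We first state the source problem (Lemma 3). We then build the network and analyze it (Lemmas 4–7). Finally, we turn it into a projection problem (Lemma 8).

#### The source problem

We use the following result of Petrank (1994). *There is a constant $\gamma_0\in(0,1)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic.* Put $\gamma=\gamma_0/5$.

**Lemma 3.** *Given a list of $n$ three-element sets, called triples, with union $U$, it is NP-hard to distinguish between the following cases.*

- *YES: $U$ has a partition $T_0,T_1,T_2$ in which each part meets every triple exactly once.*
- *NO: every $T\subseteq U$ meets at most $(1-\gamma)n$ of the triples exactly once.*

*Triples may be repeated and are counted with multiplicity.*

*Proof.* Take a graph without isolated vertices. Let $U$ consist of the pairs $(o,j)$, where $o$ is a vertex or an edge and $j\in\mathbb Z_3$. For each edge $e=\{o,o'\}$, list the five triples

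$$
\{o\}\times\mathbb Z_3,\qquad \{o'\}\times\mathbb Z_3,\qquad \{(o,j),(o',j),(e,j)\}\quad(j\in\mathbb Z_3).
$$

Given a proper coloring $\chi$, let $\chi(e)$ be the color missing from the endpoints of $e$. Then the sets $T_j=\{(o,\chi(o)+j)\}$, with $o$ ranging over vertices and edges, form the required partition.

Conversely, given $T$, color a vertex $o$ by $j$ if $T\cap(\{o\}\times\mathbb Z_3)=\{(o,j)\}$, and arbitrarily if there is no such $j$. If $T$ meets each of the five triples of an edge exactly once, that edge is properly colored. So every monochromatic edge contributes a triple that is not met exactly once. ∎

#### The network

Fix a rational $\kappa>1$ and define the constants

$$
w=\kappa^2,\quad\theta=\frac{w-1}{w+1},\quad\ell=\frac w{2w+1},\quad\omega=\frac w{w+2}-\ell,\quad\delta=\frac\gamma3,\quad
\tau=\frac{1-3\ell}{w+1}+(1-\gamma)\theta\omega.
$$

Since $9w(w+1)-2(w+2)(2w+1)=(5w+4)(w-1)\ge0$, we have

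$$
\omega=\theta\,\frac{w(w+1)}{(w+2)(2w+1)}\ge\frac29\theta.\tag{9}
$$

A *potential* $u$ has one entry $u_*$, one entry $u_i$ for each $i\in U$, and one entry $u_C$ for each listed triple $C$. For each pair $(i,C)$ with $i\in C$, introduce three linear forms, called *switches*:

$$
u_i,\qquad u_*-u_i,\qquad\delta(u_C-u_i).\tag{10}
$$

There are $k=9n$ switches. For a set $S$ of switches, let $E_S(u)$ be the weighted sum of the squares of all switches, with weight $w$ on $S$ and weight $1$ elsewhere. This quadratic form is positive definite. The *output* of a potential is

$$
F(u)=\frac1n\sum_C\Big(u_C-\ell\sum_{i\in C}u_i\Big)-\tau u_*.
$$

Let $\hat u^S$ minimize $E_S$ subject to $u_*=1$. Define

$$
\varphi_S=F(\hat u^S),\qquad
Y_S=\frac{E_S(\hat u^S)}n,\qquad
Z_S=\max_{u\ne0,\ u_*=0}\frac{nF(u)^2}{E_S(u)}.
$$

In electrical terms, these are the gain, the input conductance and the output resistance. Both $Y_S$ and $Z_S$ are positive.

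Write the entries of $\hat u^S$ other than $u_*$ as $\frac1{w+1}+\theta X_i$ and $\frac1{w+1}+\theta X_C$. By the choice of $\tau$,

$$
\varphi_S=\theta\Big[\frac1n\sum_C\Big(X_C-\ell\sum_{i\in C}X_i\Big)-(1-\gamma)\omega\Big].\tag{11}
$$

**Lemma 4.** *For every instance and every $S$, all $X_i$ and $X_C$ lie in $[0,1]$. For a NO instance, $\varphi_S\le0$ for every $S$.*

*Proof.* Optimality in $u_C$ says that $X_C$ is a weighted average of the three $X_i$, $i\in C$, with weights in $\{1,w\}$.

If the first two switches in (10) have weights $w_1,w_2$, they contribute $(w_1+w_2)\big(u_i-\frac{w_2}{w_1+w_2}\big)^2$ plus a constant to $E_S$. In the $X$-coordinate, the point $\frac{w_2}{w_1+w_2}$ is $0$, $\frac12$ or $1$. So optimality in $u_i$ says that $X_i$ is an average, with positive weights, of such numbers and of the $X_C$ with $C\ni i$.

Choose $i$ with $X_i$ largest. Then $X_C\le X_i$ for all $C$, which forces $X_i\le1$. The same argument at the smallest $X_i$ gives $X_i\ge0$.

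Let $H:\mathbb R^3\to\mathbb R$ be the maximum of the weighted averages with weights in $\{1,w\}$. Then

$$
\sum_C\Big(X_C-\ell\sum_{i\in C}X_i\Big)\le\sum_C\Big(H\big((X_i)_{i\in C}\big)-\ell\sum_{i\in C}X_i\Big).
$$

The right side is convex in $(X_i)\in[0,1]^U$. Its maximum is therefore attained at the indicator vector of some $T\subseteq U$. There, a triple with $|T\cap C|=j$ contributes $\frac{wj}{wj+3-j}-\ell j$. For $j=0,1,2,3$, this equals

$$
0,\qquad\omega,\qquad0,\qquad-\frac{w-1}{2w+1}.
$$

For a NO instance, the sum is at most $(1-\gamma)n\omega$. Now apply (11). ∎

For $T\subseteq U$, define a set of switches $S(T)$ as follows. For each pair $(i,C)$, it contains the second and third switches in (10) if $i\in T$, and the first switch if $i\notin T$.

The *model network* is the network of a single triple, so $n=1$, with $S=S(T)$ for a one-element set $T$. Denote its values of $\varphi_S,Y_S,Z_S$ by $\varphi,Y,Z$. They depend only on $\kappa$ and $\gamma$.

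**Lemma 5.** *We have $\varphi\ge\gamma\theta^2/9$, $Y\le4$ and $Z\le4/(\delta^2w)$.*

*Proof.* Let $X_1$ be the value at the element of $T$. By symmetry, the other two elements have a common value $X_0$. The optimality conditions say that the following four quantities have a common value $\iota$:

$$
(w+1)(1-X_1)=\delta^2w(X_1-X_C)=2\delta^2(X_C-X_0)=2(w+1)X_0=\iota.
$$

It follows that

$$
X_1+2X_0=1,\qquad X_C=\frac{wX_1+2X_0}{w+2}=\frac{w-\theta\iota}{w+2}.
$$

Lemma 4 gives $\iota\le2\delta^2\le\gamma/3$. By (9) and (11),

$$
\varphi=\theta\Big[\gamma\omega-\frac{\theta\iota}{w+2}\Big]\ge\theta^2\Big[\frac{2\gamma}9-\frac\gamma9\Big]=\frac{\gamma\theta^2}9.
$$

To bound $Y$, set $u_*$, $u_C$ and the entry $u_1$ of the element of $T$ equal to $1$. Set the other two entries $u_0,u_{0'}$ equal to $0$. This potential has $E_S=3+2\delta^2\le4$.

To bound $Z$, let $u_*=0$. Then

$$
\begin{aligned}
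E_S(u)&\ge\delta^2w(u_C-u_1)^2+(w+1)(u_1^2+u_0^2+u_{0'}^2),\\
F(u)&=(u_C-u_1)+(1-\ell)u_1-\ell u_0-\ell u_{0'}.
\end{aligned}
$$

Since $0<\ell<1$, the Cauchy–Schwarz inequality gives $Z\le\frac1{\delta^2w}+\frac3{w+1}\le\frac4{\delta^2w}$. ∎

#### Loading the input and the output

For constants $s_1,s_2>0$, define

$$
Q_S(u)=E_S(u)+ns_1^2u_*^2+ns_2^2F(u)^2,\qquad
u^S=\arg\min_u\{\tfrac12Q_S(u)-nu_*\}.
$$

Let $u^\circ$ be this minimizer for the model network, and let $F^\circ$ be its output. By symmetry, $u^\circ$ is described by four numbers $u_*^\circ,u_C^\circ,u_1^\circ,u_0^\circ$. Here $u_1^\circ$ is the entry at the element of $T$, and $u_0^\circ$ is the entry at each of the other two.

**Lemma 6.** *(i) For every instance and every $S$,*

$$
F(u^S)=\frac{\varphi_S}{(Y_S+s_1^2)(1+s_2^2Z_S)+s_2^2\varphi_S^2}.\tag{12}
$$

*In particular, $F(u^S)\le0$ for every $S$ in a NO instance.*

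*(ii) Suppose $T$ meets every triple exactly once. Then $u^{S(T)}$ has entry $u_*^\circ$ at $*$, entry $u_C^\circ$ at every triple, entry $u_1^\circ$ on $T$, and entry $u_0^\circ$ on $U\setminus T$.*

*Proof.* (i) Write $u=t\hat u^S+u'$ with $u'_*=0$. By the optimality of $\hat u^S$, we have $E_S(u)=nY_St^2+E_S(u')$. Given $F(u')=z$, the least value of $E_S(u')$ is $nz^2/Z_S$. So the pair $(t,z)$ associated with $u^S$ minimizes

$$
\tfrac12\big[(Y_S+s_1^2)t^2+z^2/Z_S+s_2^2(\varphi_St+z)^2\big]-t.
$$

With $F=\varphi_St+z$, the optimality conditions are

$$
z=-s_2^2Z_SF,\qquad (Y_S+s_1^2)t+s_2^2\varphi_SF=1.
$$

The first gives $\varphi_St=(1+s_2^2Z_S)F$. Multiplying the second by $\varphi_S$ and substituting gives (12). The sign claim follows from Lemma 4.

(ii) Let $u$ be the stated potential. Its restriction to $*$, a triple $C$ and the three elements of $C$ is a copy of $u^\circ$. The switches of $C$ are set as in the model network. In particular, $F(u)=F^\circ$.

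Consider the derivative of $\frac12Q_{S(T)}(u)-nu_*$ at $u$ in a direction $u'$. It is a sum over triples. The term of $C$ is the derivative of the model objective at $u^\circ$, in the direction obtained by restricting $u'$. Each term is zero, so $u$ is the minimizer. ∎

**Lemma 7.** *Let $\Gamma=864/\gamma^2$. There are rational $s_1,s_2>0$, depending only on $\kappa$, such that*

$$
\frac w{w-1}\cdot2s_1s_2F^\circ>\frac{\kappa-1}{\kappa+\Gamma}.\tag{13}
$$

*Proof.* Let $\Lambda=\varphi\delta\kappa/4$. Lemma 5 gives $\Lambda\ge\gamma^2\theta^2\kappa/108$. First take

$$
s_1^2=4(1+\Lambda),\qquad s_2^2=\frac{\delta^2w}{4(1+\Lambda)}.
$$

Then $2s_1s_2\varphi=8\Lambda$. By Lemma 5, the denominator in (12) for the model network is at most $4[(2+\Lambda)^2+\Lambda^2]/(1+\Lambda)$. Therefore

$$
2s_1s_2F^\circ\ge\frac{\Lambda(1+\Lambda)}{\Lambda^2+2\Lambda+2}\ge\frac\Lambda{\Lambda+2}.
$$

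Since $\theta\ge(w-1)/(2w)$, the reciprocal of the left side of (13) is at most

$$
1+\frac{2(w-1)}{w\Lambda}\le1+\frac{864\,\kappa}{\gamma^2(\kappa^2-1)}\le1+\frac\Gamma{\kappa-1}<\frac{\kappa+\Gamma}{\kappa-1}.
$$

The inequality is strict, so by continuity it persists for nearby rational $s_1,s_2$. ∎

We fix these values of $s_1,s_2$ from now on.

#### From the network to a projection problem

Let $d=11n$. Let $Du\in\mathbb R^d$ list the $9n$ switches, then $n$ copies of $s_1u_*$, and then $n$ copies of $s_2F(u)$. The matrix $D$ is rational and injective, and

$$
Q_S(u)=\|Du\|^2+(w-1)\sum_{j\in S}(Du)_j^2.
$$

Let $\Pi=D(D^\top D)^{-1}D^\top$ be the orthogonal projection onto the range of $D$. Define

$$
W=\mathrm{Id}+(\kappa-1)\Pi,\qquad A=\text{the first }9n\text{ rows of }W.
$$

The matrix $AA^\top$ is a principal submatrix of $W^2=\mathrm{Id}+(w-1)\Pi$. Hence all singular values of $A$ lie in $[1,\kappa]$.

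Let $a,b$ be the unique vectors in the range of $D$ such that

$$
\langle a,Du\rangle=F(u),\qquad\langle b,Du\rangle=nu_*\qquad\text{for all }u.
$$

Since $\|Du\|^2\ge ns_1^2u_*^2+ns_2^2F(u)^2$, we have

$$
\|a\|\le\frac1{s_2\sqrt n},\qquad\|b\|\le\frac{\sqrt n}{s_1}.\tag{14}
$$

Let $t^S\in\mathbb R^d$ agree with $Du^S$ on $S$ and vanish elsewhere.

**Lemma 8.** *For every $S$,*

$$
P_Sb=\kappa(\mathrm{Id}-\Pi)t^S+\frac w{w-1}\,(b-Du^S).\tag{15}
$$

*Proof.* The optimality condition for $u^S$ is $D^\top(Du^S+(w-1)t^S-b)=0$. Equivalently,

$$
(w-1)\Pi t^S=b-Du^S.\tag{16}
$$

Put $z=\kappa Wt^S$. Since $W$ is symmetric and $t^S$ is supported on $S$, the vector $z$ lies in the span of the rows of $A_S$. Using $Wb=\kappa b$ and (16),

$$
W(b-z)=\kappa\big(b-t^S-(w-1)\Pi t^S\big)=\kappa(Du^S-t^S).
$$

This vector vanishes on $S$. So $A_S(b-z)=0$, and $z=P_Sb$. Finally, $z=\kappa(\mathrm{Id}-\Pi)t^S+w\Pi t^S$, and (16) gives (15). ∎

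**Proof of Theorem 2.** It remains to choose $c$. Define a potential $\bar u$ by

$$
\bar u_*=u_*^\circ,\qquad\bar u_C=u_C^\circ,\qquad\bar u_i=\tfrac13u_1^\circ+\tfrac23u_0^\circ.
$$

Define $\bar t\in\mathbb R^d$ to be zero on the last $2n$ coordinates. On the three switches (10) of each pair $(i,C)$, let it take the values

$$
\tfrac23u_0^\circ,\qquad\tfrac13(u_*^\circ-u_1^\circ),\qquad\tfrac\delta3(u_C^\circ-u_1^\circ).
$$

Set

$$
c=-\kappa(\mathrm{Id}-\Pi)\bar t-\frac w{w-1}\,(b-D\bar u).
$$

The entries of $u^\circ$ are rational constants. So $A,b,c$ can be computed from the list of triples in polynomial time. By Proposition 2 and Lemma 8, $\bar\partial\Phi(0)$ is the convex hull of the vectors

$$
v^S=\kappa(\mathrm{Id}-\Pi)(t^S-\bar t)+\frac w{w-1}\,D(\bar u-u^S).\tag{17}
$$

*YES instances.* Each element of $U$ lies in exactly one of $T_0,T_1,T_2$. By Lemma 6(ii), the average of the three potentials $u^{S(T_j)}$ is $\bar u$, and the average of the three vectors $t^{S(T_j)}$ is $\bar t$. By (17),

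$$
v^{S(T_0)}+v^{S(T_1)}+v^{S(T_2)}=0.
$$

This is case (a).

*NO instances.* The definition of $\bar u$ gives

$$
F(\bar u)=u_C^\circ-\ell(u_1^\circ+2u_0^\circ)-\tau u_*^\circ=F^\circ>0.
$$

The vector $a$ lies in the range of $\Pi$. So (17) and Lemma 6(i) give, for every $S$,

$$
\langle a,v^S\rangle=\frac w{w-1}\big(F^\circ-F(u^S)\big)\ge\frac w{w-1}F^\circ.
$$

The same inequality holds on the convex hull. Using (14), then (13), and then $r\le\frac12\|b\|\le\frac{\sqrt n}{2s_1}$, we obtain

$$
d(0,\bar\partial\Phi(0))\ \ge\ \frac w{w-1}F^\circ s_2\sqrt n\ >\ \frac{\kappa-1}{\kappa+\Gamma}\cdot\frac{\sqrt n}{2s_1}\ \ge\ \frac{\kappa-1}{\kappa+\Gamma}\,r.
$$

This is case (b). Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 3

If $r=0$, all representative gradients coincide and (2) is trivial. Otherwise $r\ge2^{-L}$, where $L$ is polynomial in the input size. For any fixed $\eta\in(0,1)$, Theorem 1(iii) with $\xi=\eta2^{-L}$ gives error at most $(\rho+\eta)r$ in polynomial time. Hence $\Delta(\kappa)\le\rho$.

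The lower bound is trivial for $\kappa=1$. For $\kappa>1$, put $\Delta_0=\frac{\kappa-1}{\kappa+\Gamma}$, and suppose that a polynomial-time algorithm always returns $v\in\operatorname{conv}G$ with error at most $\Delta_0r$. Run it on the problems of Theorem 2 at $x^0=0$. In case (a), it returns $\|v\|\le\Delta_0r$. In case (b), it returns $\|v\|\ge\sigma>\Delta_0r$. The number $r^2=\frac14\|P_Ib\|^2$ is rational and computable in polynomial time. So the two cases can be distinguished in polynomial time, and P = NP. ∎
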